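# Safe Exploration for Active Learning with Laplace-Approximated Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the probability of failure in safe active learning when the safety model is a Gaussian process (GP) trained on real-valued feedback and class labels. Schreiter et al. (2015) keep this probability below δ over $n$ queries with a confidence parameter of order $\sqrt{\log(n/\delta)}$. They assume that the Laplace approximation is the exact posterior, which is false once a label has been observed. We remove this assumption and reduce the dependence on the budget. For their squared exponential covariance, a parameter of order $\sqrt{\log\log t}+\log(1/\delta)$ makes the Laplace confidence band valid at all inputs and all times $t$, under any adaptive sampling rule. Both terms are necessary for such a band. The exponent of $\log(1/\delta)$ cannot be lowered even for the safety of the original algorithm.

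## 1 Introduction

In safe active learning (AL), an agent collects informative measurements from a system that some inputs may damage. The dangerous inputs are those at which an unknown discriminative function $g$ is not positive. The algorithm of Schreiter et al. (2015) learns $g$ from noisy values and probit labels. It computes a mean $\mu_t$ and a standard deviation $\sigma_t$ by the Laplace approximation, and only queries points with $\mu_t-\nu\sigma_t\ge0$. Their main result, Theorem 3 of that paper, states that after $m_0$ safe initial points the choice

$$\nu=\Phi^{-1}\Big(1-\frac{\delta}{n-m_0}\Big)\tag{1}$$

avoids every failure up to query $n$ with probability at least $1-\delta$.

This guarantee has two weaknesses. It treats the Laplace approximation as exact, although the algorithm starts from labels and so never has a Gaussian posterior. It also pays separately for each query, so that $\nu^2$ grows like $2\log n$.

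In this paper, we address both for the same prior, likelihood and algorithm. Our main result, Theorem 3 below, gives safety under the true posterior with

$$\nu=C\big(\sqrt{\log\log (n+3)}+\log(e/\delta)\big).$$

For fixed δ, the growth of $\nu^2$ thus drops from $\log n$ to $\log\log n$. The dependence on δ is worse than in (1), and we prove that this is unavoidable. A single query can fail with probability $\exp(-\nu^{1+o(1)})$, where the Gaussian calculation predicts at most $\exp(-\nu^2/2)$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the results, which Section 5 compares with known bounds. Section 6 concludes, and the remaining proofs are in the appendix.

## 2 Related Work

Later work on safe AL has mostly modelled safety by GP regression, for which the posterior is Gaussian, e.g. Zimmer et al. (2018) and Tebbe et al. (2024). The Bayesian confidence bands of Srinivas et al. (2012) use union bounds and a parameter of order $\sqrt{\log (t/\delta)}$.

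The closest result is due to Zheng (2026, Corollary 3.3). It concerns the squared exponential covariance on $[0,1]^d$ with Gaussian observations. For a *fixed* large sample size $n$ and $\delta\le1/4$, the smallest parameter giving a one-sided band for every design has order $\sqrt{\log\log n}+\sqrt{\log(1/\delta)}$. As noted there, a union bound over time brings back $\sqrt{\log t}$. Our Lemma 2 shares with that work the idea of truncating the covariance to polynomials and counting normalized feature directions.

For binary feedback, Pásztor et al. (2024), Akhavan et al. (2025) and Metelli et al. (2025) give confidence sequences for kernel logistic and related models. They assume a bounded reproducing kernel norm instead of a GP prior, and their widths scale with the square root of an information gain. Controlling a loss by the relative change of its curvature, as we also do, goes back to Bach (2010) and Faury et al. (2020).

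The Laplace approximation is known empirically to be inaccurate for GP classifiers, cf. Nickisch and Rasmussen (2008). Non-asymptotic error bounds are given by Spokoiny (2022), Katsevich (2023) and Katsevich and Spokoiny (2025). These bounds concern a single data set and require the effective dimension to be small relative to the sample size. Our Lemma 1 holds for every data set, including those on which the approximation is poor.

## 3 Safe Exploration for Active Learning

### 3.1 Gaussian Processes

Let $\mathbb X\subset\mathbb R^d$ be compact and non-empty. Let $g$ be a centered GP with continuous paths, law $\Pi_0$ on $C(\mathbb X)$, and covariance $k$ with $0<k(x,x)\le\sigma_g^2$. The *squared exponential* (SE) covariance is $\sigma_g^2\exp(-\frac12(x-z)^T\Lambda^{-2}(x-z))$. We write $\mathcal H$ for the reproducing kernel Hilbert space and $\|\cdot\|$ for its norm.

The information gain $\gamma_j$ is the maximum of $\frac12\log\det(I+K)$ over covariance matrices $K$ of $j$ inputs. For the SE covariance, $\gamma_j=O(\log^{d+1}j)$ (Srinivas et al., 2012, Theorem 5).

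The constants $C,c>0$ may change from line to line. They depend only on $\mathbb X$, $k$ and the noise level $\tau$ below.

### 3.2 Exploration Strategy

At step $i$, a *sampling rule* selects $x_i\in\mathbb X$ and one of two observation types:

- a value $h_i\sim\mathcal N(g(x_i),\tau^2)$, with loss $\ell_i(s)=(h_i-s)^2/(2\tau^2)$;
- a label $c_i\in\{-1,+1\}$ with $\Pr[c_i=+1\mid g]=\Phi(g(x_i))$, with loss $\ell_i(s)=-\log\Phi(c_is)$.

This is likelihood (9) of Schreiter et al. (2015). The input and the type are determined by the history $\mathcal F_{i-1}$, so the type may be any fixed function of the location. The history may use auxiliary randomness independent of $g$ and of the observation noise, such as the regression target and its noise. The exact posterior given $\mathcal F_t$ is

$$\Pi_t(du)\propto\exp\Big(-\sum_{i\le t}\ell_i(u(x_i))\Big)\,\Pi_0(du).$$

### 3.3 Safety Constraint

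The Laplace mean $\mu_t$ minimizes $F(u)=\frac12\|u\|^2+\sum_{i\le t}\ell_i(u(x_i))$ over $\mathcal H$. With $\omega_i=\ell_i''(\mu_t(x_i))$, put

$$\|v\|_t^2=\|v\|^2+\sum_{i\le t}\omega_iv(x_i)^2,\qquad \sigma_t(x)=\sup\{v(x):\|v\|_t\le1\}>0.\tag{2}$$

By the representer theorem and the matrix inversion lemma, these are the usual predictive Laplace moments. The safety constraint is

$$\mu_t(x)-\nu\sigma_t(x)\ge0.\tag{3}$$

The *safe AL algorithm* of Schreiter et al. starts from $m_0$ safe points with positive labels. It then repeatedly maximizes the predictive variance of a separate SE regression GP subject to (3).

## 4 Theoretical Analysis

We first show that the assumption of an exact Gaussian posterior cannot simply be dropped.

**Theorem 1.** *(a) For any SE covariance and all small δ, there is $t\le1/\delta$ such that, after $t$ labels at one point $x$,*

$$\Pr\big[g(x)-\mu_t(x)\ge c\log(1/\delta)\,\sigma_t(x)\big]>\delta .$$

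*(b) Let $\mathbb X=[0,1]$ and $k(x,z)=e^{-(x-z)^2/2}$. For every large ν, there are an initial design with $m_0\le\exp(\nu^{1+o(1)})$ and a regression length-scale with the following property. Given that the initial points are safe and labelled positive, the first query of the safe AL algorithm is unsafe with probability at least $\exp(-\nu^{1+o(1)})$.*

For $n=m_0+1$, the choice (1) corresponds to $\delta\le e^{-\nu^2/2}$. Part (b) therefore shows that (1) can miss its safety level even when the prior and likelihood are correct.

To obtain positive results, we localize $g$. For $b\ge2$ and $0<\varepsilon\le1/(4b)$, a closed convex set $A\subset C(\mathbb X)$ is a *$(b,\varepsilon)$-cell* if $\|u\|_\infty\le b-2$ and $\|u-u'\|_\infty\le\varepsilon$ for all $u,u'\in A$. Define

$$\Gamma_t(\varepsilon)^2=\sum_{j=1}^t\min\big\{\varepsilon^2,\;8(1+\sigma_g^2)\gamma_j/j\big\}^2 .$$

The key lemma says that a convex set with appreciable exact posterior mass is close to the Laplace mean in the Laplace norm.

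**Lemma 1.** *For any $t$ observations, any $(b,\varepsilon)$-cell $A$ and any closed convex $B\subset A$ with $\Pi_t(B)>0$, there is $\bar u_B\in B\cap\mathcal H$ with*

$$\|\bar u_B-\mu_t\|_t\le e^{b\varepsilon}\sqrt{2\log\frac1{\Pi_t(B)}}+4b\sqrt{\log\frac1{\Pi_t(A)}}+9b^2\,\Gamma_t(\varepsilon).$$

We combine it with a standard optional stopping fact. If $S$ is a stopping time and the set $B$ is determined by $\mathcal F_S$, then

$$\Pr\big[g\in B\text{ and }\Pi_t(B)\le y\text{ for some }t\ge S\,\big|\,\mathcal F_S\big]\le y.\tag{4}$$

Indeed, at the first time $t\ge S$ with $\Pi_t(B)\le y$, the conditional probability of $g\in B$ is $\Pi_t(B)$. This already gives a guarantee for every covariance.

**Theorem 2.** *Suppose that the union of $N$ $(b,\varepsilon)$-cells has prior mass at least $1-\delta/3$, and that*

$$\nu>e^{b\varepsilon}\sqrt{2\log(3Nn/\delta)}+4b\sqrt{\log(3N/\delta)}+9b^2\,\Gamma_n(\varepsilon).$$

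*Then, under any sampling rule, the probability that one of the first $n$ queries satisfies (3) and is unsafe is at most δ. If $\gamma_n=o(\sqrt n)$, then $\nu=(1+o(1))\sqrt{2\log n}$ suffices for fixed δ.*

The last statement has the same leading term as (1). It covers Matérn covariances of smoothness $s>d/2$, for which $\gamma_n=\tilde O(n^{d/(2s+d)})$, cf. Vakili et al. (2021) and Iwazaki (2025).

For the SE covariance we can also avoid the union bound over queries. After rescaling to $\Lambda=I$, we may write $g=\sum_{\alpha\in\mathbb N_0^d}Z_\alpha\phi_\alpha$ with independent standard normal $Z_\alpha$ and

$$\phi_\alpha(x)=\sigma_ge^{-|x|^2/2}x^\alpha/\sqrt{\alpha!},\qquad\|\phi_\alpha\|_\infty\le C4^{-|\alpha|}.$$

For $a\ge1$, let $G_a$ be the compact convex set of all sums $\sum\theta_\alpha\phi_\alpha$ with $|\theta_\alpha|\le a(1+|\alpha|)$. For $u\in G_a$, let $u_D$ be the part of degree $|\alpha|\le D$ of such an expansion. Summing over α gives

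$$\Pr[g\notin G_a]\le Ce^{-a^2/2},\qquad\|u\|_\infty\le Ca,\qquad\|u-u_D\|_\infty\le Ca2^{-D}.\tag{5}$$

The next lemma shows that few convex sets suffice to locate $g$ at all inputs and times.

**Lemma 2.** *Let $A\subset G_a$ be closed and convex, $n\ge\max(m_0,3)$ and $\delta'\in(0,1)$. There are at most $T$ closed convex subsets of $A$, each determined at a stopping time not before $m_0$, where*

$$\log T\le C\big(\log\log n+a^2+\log(1/\delta')\big),$$

*such that the following holds with probability at least $1-\delta'$ given $\mathcal F_{m_0}$. If $g\in A$, then for all $x\in\mathbb X$ and $m_0\le t\le n$, one of these sets $B$ is determined by time $t$, contains $g$, and satisfies $|u(x)-g(x)|\le\sigma_t(x)$ for all $u\in B$.*

We can now state the main result.

**Theorem 3.** *Let $k$ be an SE covariance, $\delta\in(0,1)$ and $\lambda=\log(e/\delta)$. There is a constant $C$, depending only on $\mathbb X$, $k$ and τ, such that under any sampling rule*

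$$\Pr\big[\,|g(x)-\mu_t(x)|<\nu_t\sigma_t(x)\ \text{ for all }x\in\mathbb X,\ t\ge0\,\big]\ge1-\delta,$$

*where*

$$\nu_t=C\big(\sqrt{\log\log(t+3)}+\lambda\big).$$

*On this event, no point that satisfies (3) with $\nu\ge\nu_t$ at any time $t$ is unsafe.*

*Suppose in addition that the first $m_0\ge1$ observations are labels at fixed points. Conditionally on these points being safe and labelled positive, the same holds for all $t\ge m_0$, with $C\lambda^{1/3}\log^{2/3}m_0$ added to $\nu_t$.*

*Proof (Theorem 3).* We work conditionally on an event $\mathcal I\in\mathcal F_{m_0}$ of probability $p_0>0$ and put $\lambda_0=\lambda+\log(1/p_0)$. The first claim is the case $m_0=0$, $p_0=1$.

Firstly, we construct the cells. By (5), we can choose $a=C\sqrt{\lambda_0}$ such that $\Pr[g\notin G_a\mid\mathcal I]\le\delta/4$. Set

$$b=2+\sup_{u\in G_a}\|u\|_\infty\le C\sqrt{\lambda_0},\qquad\varepsilon=b^{-4}.$$

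Truncate at degree $O(\log(e\lambda_0))$ and round the remaining coefficients to multiples of $\varepsilon/C$. This covers $G_a$ by $N$ closed sup-norm balls of radius $\varepsilon/2$, with

$$\log N\le C\log^{d+1}(e\lambda_0).$$

Their intersections with $G_a$ are $(b,\varepsilon)$-cells. Since $\gamma_j/j\le Cj^{-3/4}$ and $\min\{\varepsilon^2,y\}^2\le\varepsilon y^{3/2}$, we have $\Gamma_t(\varepsilon)^2\le C\varepsilon$. Thus $b^2\Gamma_t(\varepsilon)\le C$ for all $t$.

Next, for $l\ge1$ let $n_l=2^{2^l}$ and $\delta_l=2^{-l}\delta/(4N)$. Whenever $n_l\ge m_0$, apply Lemma 2 to each cell with $(n_l,\delta_l)$. This gives at most $T_l$ sets per cell, where $\log(T_l/\delta_l)\le C(l+\lambda_0)$. By the choice of $a$, Lemma 2 and (4), each of the following events has probability at most $\delta/4$ given $\mathcal I$:

1. $g\notin G_a$.
2. The conclusion of Lemma 2 fails for some cell and some $l$.
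3. Some cell $A\ni g$ has $\Pi_t(A)\le\delta/(4N)$ at some $t\ge m_0$.
4. For some $l$, a set $B\ni g$ of level $l$ has $\Pi_t(B)\le\delta_l/T_l$ at or after the time it is determined.

Suppose that none of them occurs. Fix $x$ and $t\ge m_0$, and take the least $l$ with $t\le n_l$, so that $l\le C\log\log(t+3)$. Take a cell $A\ni g$ and the set $B$ that Lemma 2 provides for $(x,t)$. By (2) and Lemma 1,

$$\frac{|g(x)-\mu_t(x)|}{\sigma_t(x)}\le1+\|\bar u_B-\mu_t\|_t\le C\sqrt l+C\sqrt{\lambda_0\big(\lambda+\log^{d+1}(e\lambda_0)\big)}.$$

As $1\le\lambda\le\lambda_0$, the last term is at most

$$C\lambda^{1/3}\lambda_0^{2/3}\le C\lambda+C\lambda^{1/3}\log^{2/3}(1/p_0).$$

This proves the first claim.

Finally, let $\mathcal I$ be the event that the $m_0$ initial labels are positive. The Cameron–Martin formula and symmetry give, for $v\in\mathcal H$,

$$\Pr[\|g-v\|_\infty\le1]\ge e^{-\|v\|^2/2}\Pr[\|g\|_\infty\le1]\ge c\,e^{-\|v\|^2/2}.\tag{6}$$

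Let $v$ be the multiple of $k(x_1,\cdot)$ whose minimum on $\mathbb X$ is $2+\sqrt{2\log m_0}$. On the event in (6), all initial labels are positive with probability at least $1/2$. Hence $\log(1/p_0)\le C(1+\log m_0)$.

It remains to condition on the event $\mathcal S$ that the initial points are safe. By (6), $\Pr[\mathcal S]\ge\Pr[\min g>0]\ge c$. Increasing functions of a Gaussian vector with non-negative covariances are non-negatively correlated (Pitt, 1982). Applied to $1_{\mathcal S}$ and $\prod_{i\le m_0}\Phi(g(x_i))$, this gives $\Pr[\mathcal S\mid\mathcal I]\ge c$. Replacing δ by $c\delta$ above completes the proof. □

The initialization term does not change the order of ν for an initial design just large enough to start the algorithm. By the proof of Theorem 1(a), positive labels at one point make (3) feasible with $\log m_0=O(\nu)$. The additional term is then $O(\lambda^{1/3}\nu^{2/3})\le\nu/2+O(\lambda)$.

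## 5 Evaluations

Our evaluation is analytical. Table 1 lists the Bayesian guarantees for the SE covariance.

**Table 1.** Order of the confidence parameter.

| Result | Posterior | Valid for | Order of ν |
|---|---|---|---|
| Schreiter et al. (2015) | assumed Gaussian | $n$ queries | $\sqrt{\log(n/\delta)}$ |
| Srinivas et al. (2012) | Gaussian | queries and grid points, all $t$ | $\sqrt{\log(t/\delta)}$ |
| Zheng (2026) | Gaussian | all $x$, one time $n$ | $\sqrt{\log\log n}+\sqrt{\log(1/\delta)}$ |
| Theorem 3 | non-Gaussian, Laplace moments | all $x$, all $t$ | $\sqrt{\log\log t}+\log(1/\delta)$ |

The last row is optimal. On $[0,1]^d$, let $\nu^*(n,\delta)$ be the infimum of all ν such that, under every sampling rule, the band $\mu_t\pm\nu\sigma_t$ contains $g$ for all $t\le n$ with probability at least $1-\delta$. For small δ and $n\ge1/\delta$,

$$\nu^*(n,\delta)\asymp\sqrt{\log\log n}+\log(1/\delta).$$

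The upper bound is Theorem 3. The second term is necessary by Theorem 1(a). The first is necessary by Zheng's result, applied to a fixed design of real-valued observations.

## 6 Conclusion and Outlook

We have shown that the safe AL algorithm is safe with the Laplace moments that it actually computes, and that $\nu^2$ need only grow doubly logarithmically in the budget. The approximation raises the dependence of ν on the risk from $\sqrt{\log(1/\delta)}$ to $\log(1/\delta)$.

We have not computed the constant in Theorem 3, so the gain over (1) is asymptotic in $n$. The prior and likelihood are still assumed correct, and the observation type may not depend on unobserved values of $g$. The lower bound in $n$ concerns the whole band, and we do not prove that the queries of this particular algorithm require it.

# Supplemental Material

## 7 Appendix

### 7.1 Proofs

We begin with three standard tools.

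**Probit curvature.** Let $q=\Phi'/\Phi$ and $w(s)=-(\log\Phi)''(s)=q(s)(q(s)+s)$. Then $0<w<1$ and $w$ is decreasing (Sampford, 1953), with $w(0)=2/\pi$. Since $q'=-w$, the function $q(s)+s$ is increasing. For $b\ge2$ and $s\le b-1$ it is therefore at most $b$, and

$$w'=-w\,(q+s)+q\,(1-w)\ge-bw.$$

Hence

$$e^{-b(s'-s)}w(s)\le w(s')\le w(s)\qquad\text{for } s\le s'\le b-1.\tag{7}$$

**Cameron–Martin formula** (see Bogachev, 1998). Each $v\in\mathcal H$ has a measurable linear functional $\hat v$ such that, for measurable $\Psi\ge0$,

$$\int\Psi(u+v)\,e^{-\hat v(u)-\|v\|^2/2}\,\Pi_0(du)=\int\Psi\,d\Pi_0.$$

A probability measure with bounded density with respect to $\Pi_0$ has its mean $\bar u$ in $\mathcal H$, and $\hat v$ has expectation $\langle v,\bar u\rangle$ under it.

**Variance bound.** Let $B$ be closed and convex with $\Pi_t(B)>0$, and let $K$ be the prior covariance matrix of $x_1,\dots,x_t$. If $\ell_i''(u(x_i))\ge\kappa_i\ge0$ for all $u\in B$, then under $\Pi_t(\cdot\mid B)$,

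$$\operatorname{Cov}\big[(u(x_i))_{i\le t}\big]\preceq K(I+\operatorname{diag}(\kappa)K)^{-1}.\tag{8}$$

To see this, write $(u(x_i))_i=K^{1/2}z$, where $z$ is a priori standard normal on the range of $K$. Gaussian measures are log-concave, so $z\mapsto\Pi_0(B\mid z)$ is log-concave. Under $\Pi_t(\cdot\mid B)$, the negative log-density of $z$ is thus a convex function plus $\frac12z^T(I+K^{1/2}\operatorname{diag}(\kappa)K^{1/2})z$. The inequality of Brascamp and Lieb (1976) bounds the covariance of such a law by the inverse of this matrix, which gives (8).

For the next three proofs, fix the data, drop the index $t$ from μ, Π and Γ, and put $\eta=b\varepsilon\le1/4$. Let $B$ be a closed convex subset of a $(b,\varepsilon)$-cell with $\Pi(B)>0$. Write $\mathbb E$ for expectation under $\Pi(\cdot\mid B)$, and let $\bar u=\bar u_B=\mathbb Eu\in B\cap\mathcal H$. Put

$$e_i=u(x_i)-\bar u(x_i),\qquad s_i^2=\mathbb Ee_i^2,$$

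so that $|e_i|\le\varepsilon$. Let $\mathcal L$ be the set of label indices, and let $\kappa_i=w(c_i\bar u(x_i))$ for $i\in\mathcal L$.

**Lemma 3.** *It holds that $\sum_{i\in\mathcal L}\kappa_is_i^4\le2e^{2\eta}\Gamma^2$.*

*Proof (Lemma 3).* Let $k_i=k(x_i,\cdot)$ and

$$\varsigma_i^2=\Big\langle k_i,\Big(I+\sum_{l\in\mathcal L}\kappa_l\,k_l\otimes k_l\Big)^{-1}k_i\Big\rangle .$$

By (7), the curvature of a label loss is at least $e^{-\eta}\kappa_i$ on $B$. Thus (8) gives $s_i^2\le e^\eta\min\{\varepsilon^2,\varsigma_i^2\}$.

Order $\mathcal L$ so that $\varsigma_i$ is non-increasing. Fix $i$ and put $P=\sum_{l\le i}\kappa_l$, $j=\lceil P\rceil\le t$ and $M=\sum_{l\le i}\kappa_lk_l\otimes k_l$. Then

$$P\varsigma_i^2\le\sum_{l\le i}\kappa_l\varsigma_l^2\le\operatorname{tr}\big[M(I+M)^{-1}\big]\le\log\det(I+M).$$

Select $j$ inputs $x_l'$ greedily, each maximizing the current posterior variance under unit Gaussian noise. Let $M'=\sum_lk(x_l',\cdot)\otimes k(x_l',\cdot)$. The selected variances $y_l$ satisfy

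$$\sum_l\log(1+y_l)=\log\det(I+M')\le2\gamma_j,\qquad y_l\le(1+\sigma_g^2)\log(1+y_l).$$

The final variance is therefore at most $2(1+\sigma_g^2)\gamma_j/j$ everywhere. By concavity of $\log\det$,

$$\log\det(I+M)\le\log\det(I+M')+\operatorname{tr}\big[(I+M')^{-1}M\big]\le4(1+\sigma_g^2)\gamma_j.$$

If $j\ge2$, then $P\ge j/2$, so $\varsigma_i^2\le8(1+\sigma_g^2)\gamma_j/j$. For $j=1$ this follows from $k(x_i,x_i)\le2(1+\sigma_g^2)\gamma_1$. Since $\kappa_i\le1$, the indices sharing a value of $j$ have total weight at most 2. Summing over $j$ proves the claim. □

The next lemma bounds the gap between the conditional mean and the mode.

**Lemma 4.** *The quantity $r_B=\sqrt{2(F(\bar u_B)-F(\mu))}$ satisfies*

$$r_B\le e^{\eta/2}\sqrt{2\log(1/\Pi(B))}+3b\Gamma.$$

*Proof (Lemma 4).* Write $\mu_i=\mu(x_i)$ and $\bar u_i=\bar u(x_i)$. Since $\nabla F(\mu)=0$,

$$r_B^2=\|\bar u-\mu\|^2+2\sum_i\beta_i,\qquad\beta_i=\ell_i(\bar u_i)-\ell_i(\mu_i)-\ell_i'(\mu_i)(\bar u_i-\mu_i)\ge0.\tag{9}$$

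For a label, put $\zeta_i=c_i(\bar u_i-\mu_i)$. If $\zeta_i>0$, put also $\rho_i=1-e^{-b\zeta_i}$. In this case (7) gives

$$\beta_i\ge\omega_i\int_0^{\zeta_i}(\zeta_i-s)e^{-bs}\,ds\ge\omega_i\max\Big\{\frac{\rho_i^2}{2b^2},\ \frac{\zeta_i^2}{2+b\zeta_i}\Big\},\tag{10}$$

because $y-1+e^{-y}\ge\max\{(1-e^{-y})^2/2,\ y^2/(2+y)\}$ for $y\ge0$.

With $v=\mu-\bar u$, the Cameron–Martin formula yields

$$\int\exp\Big(\sum_i\big[\ell_i(u(x_i))-\ell_i(u(x_i)+v(x_i))\big]-\hat v(u)-\tfrac12\|v\|^2\Big)\Pi(du)=1.$$

Restrict the integral to $B$ and apply Jensen's inequality. Since $-\langle v,\bar u\rangle-\frac12\|v\|^2=\frac12\|\bar u\|^2-\frac12\|\mu\|^2$, we obtain

$$\tfrac12r_B^2\le\log\frac1{\Pi(B)}+\sum_i\big[J_i(\mu_i)-J_i(\bar u_i)\big],\tag{11}$$

where

$$J_i(y)=\mathbb E\ell_i(y+e_i)-\ell_i(y)=\mathbb E\Big[e_i^2\int_0^1(1-\theta)\,\ell_i''(y+\theta e_i)\,d\theta\Big].$$

The summand in (11) vanishes for real-valued observations. It is non-positive for labels with $\zeta_i\le0$, since $w$ is decreasing. For $\zeta_i>0$, it is at most $\frac12e^\eta\omega_i\rho_is_i^2$ by (7).

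We sum over the latter indices. By (9) and (10), $\sum\omega_i\rho_i^2\le b^2r_B^2$. By (7), $\omega_i(1-\rho_i)\le\min\{\omega_i,\kappa_i\}\le\sqrt{\omega_i\kappa_i}$. The Cauchy–Schwarz inequality and Lemma 3 then give

$$\sum\omega_i\rho_is_i^2\le\varepsilon^2\sum\omega_i\rho_i^2+\sum\sqrt{\omega_i}\rho_i\,\sqrt{\kappa_i}s_i^2\le\eta^2r_B^2+\sqrt2\,e^\eta b\Gamma r_B.$$

Insert this into (11) and use $1-e^\eta\eta^2\ge e^{-\eta}$ to get

$$r_B^2\le2e^\eta\log(1/\Pi(B))+\sqrt2\,e^{3\eta}b\Gamma r_B.$$

As $\sqrt2\,e^{3/4}<3$, the claim follows. □

*Proof (Lemma 1).* We compare $\omega_i(\bar u_i-\mu_i)^2$ with $\beta_i$, first for the set $A$.

- For real-valued observations, and for labels with $\zeta_i\le0$, it is at most $2\beta_i$.
- For $0<\zeta_i\le2b$, it is at most $2(1+b^2)\beta_i$ by (10).
- For $\zeta_i>2b$, the lower half of $[c_i\mu_i,c_i\bar u_i]$ is negative, so $w\ge2/\pi$ there. Hence $\beta_i\ge\frac2\pi\cdot\frac38\zeta_i^2\ge\omega_i\zeta_i^2/5$.

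By (9), we conclude that $\|\bar u_A-\mu\|_t^2\le(1+b^2)r_A^2$.

Now consider $B$, marking the two sets by superscripts. A label with $\zeta_i^B>2\varepsilon$ has $\zeta_i^B\le2\zeta_i^A$, because $\|\bar u_A-\bar u_B\|_\infty\le\varepsilon$. Every other observation contributes at most $2(1+\eta)\beta_i^B$, by the first case above and (10). Therefore

$$\|\bar u_B-\mu\|_t^2\le(1+\eta)r_B^2+4\|\bar u_A-\mu\|_t^2\le e^\eta r_B^2+5b^2r_A^2.$$

Take square roots and apply Lemma 4 to both sets. The stated constants follow from $\sqrt{10}\,e^{1/8}<4$ and $3e^{1/8}b+3\sqrt5\,b^2<9b^2$. □

*Proof (Theorem 2).* For each cell $A$ and $i\le n$, the set $B=\{u\in A:u(x_i)\le0\}$ is determined at time $i-1$. By (4), the following holds with probability at least $1-\delta$. The function $g$ lies in a cell $A$ with $\Pi_t(A)>\delta/(3N)$ for all $t$, and each of the sets $B$ that contains $g$ has $\Pi_{i-1}(B)>\delta/(3Nn)$.

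On this event, if $g(x_i)\le0$, then (2) and Lemma 1 give

$$\mu_{i-1}(x_i)\le\mu_{i-1}(x_i)-\bar u_B(x_i)<\nu\sigma_{i-1}(x_i).$$

So an unsafe query cannot satisfy (3).

By tightness, some compact set has prior mass at least $1-\delta/3$. Choose $b$ so that $b-2$ bounds its sup norm. For every $\varepsilon\le1/(4b)$ it is covered by finitely many cells, and neither $b$ nor $N$ depends on $n$. If $\gamma_n=o(\sqrt n)$, then $\Gamma_n(\varepsilon)^2=o(\log n)$. The threshold is then $(e^{b\varepsilon}+o(1))\sqrt{2\log n}$, and ε is arbitrary. □

*Proof (Lemma 2).* Let $p(x)=(\phi_\alpha(x))_{|\alpha|\le D}\in\mathbb R^M$, where $M\le(D+1)^d$. Put

$$V_t=I+\sum_{i\le t}p(x_i)p(x_i)^T,\qquad v_t(x)=|V_t^{-1/2}p(x)|.$$

Let $\bar w=\max(1,\tau^{-2})$ and $\vartheta=1/(6\sqrt{2\bar w})$. Since $\|\theta\cdot p\|\le|\theta|$ and $\omega_i\le\bar w$, (2) gives $\sigma_t\ge v_t/\sqrt{\bar w}$. For $t\le n$ we also have

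$$v_t(x)\ge\phi_0(x)/\sqrt{1+n\sigma_g^2}\ge c/\sqrt n.$$

By (5), we can thus choose $D=O(\log(an))$ so that the truncation error on $G_a$ is at most $\min\{\vartheta v_t(x)/2,\ n^{-1/2}\}$ for all $x$ and $t\le n$.

*Epochs.* We use the determinant doubling of Abbasi-Yadkori et al. (2011). The first epoch starts at $m_0$. A new one starts whenever $\det V_t$ exceeds twice its value at the previous start. At most $L=1+M\log_2(1+n\sigma_g^2)$ epochs start by time $n$. During an epoch starting at $S$ we have $V_t\preceq2V_S$, and hence

$$\sigma_t(x)\ge6\vartheta\,v_S(x).\tag{12}$$

*Localization.* Condition on $\mathcal F_S$. We may assume $\Pi_S(A)>0$, since otherwise $g\notin A$ almost surely. Let $\bar u\in A$ be the mean of $\Pi_S(\cdot\mid A)$.

By (5) and $w(s)\ge s\Phi'(s)$ for $s\ge0$, all curvatures are at least $\kappa=e^{-Ca^2}$ on $A$. By (8), the expectation of $\sum_{i\le S}(u-\bar u)(x_i)^2$ under $\Pi_S(\cdot\mid A)$ is at most

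$$\operatorname{tr}\big[K(I+\kappa K)^{-1}\big]\le2\gamma_n/\kappa.$$

By Markov's inequality, outside an event of probability $\delta'/L$,

$$g\in A\quad\Longrightarrow\quad\sum_{i\le S}(g-\bar u)(x_i)^2\le\frac{2L\gamma_n}{\kappa\delta'}.$$

Discard these events for all epochs, and suppose $g\in A$. Let θ be the difference of the truncated coefficient vectors of $g$ and $\bar u$, and let $z=V_S^{1/2}\theta$. Then

$$|z|\le R:=2a(1+D)\sqrt M+\sqrt{2L\gamma_n/(\kappa\delta')}+2.$$

With the unit vectors $\psi(x)=V_S^{-1/2}p(x)/v_S(x)$, the choice of $D$ gives

$$\Big|\frac{(g-\bar u)(x)}{v_S(x)}-z\cdot\psi(x)\Big|\le\vartheta\qquad\text{for all }x.\tag{13}$$

*The sets.* Partition $\mathbb X$ into classes according to the signs of $\psi_j(x)-y$, for all $j\le M$ and all multiples $y\in[-2,2]$ of $\vartheta/(RM)$. Within a class, ψ varies by at most $\vartheta/R$ in norm. For each class $\mathcal K$ and each multiple $y'\in[-R,R]$ of ϑ, define

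$$B=\Big\{u\in A:\ \Big|\frac{(u-\bar u)(x')}{v_S(x')}-y'\Big|\le3\vartheta\ \text{ for all }x'\in\mathcal K\Big\}.$$

These sets are closed, convex and determined by $\mathcal F_S$. Given $x$, take its class and a value $y'$ within ϑ of $z\cdot\psi(x)$. Then $g\in B$ by (13). By (12), every $u\in B$ satisfies $|u(x)-g(x)|\le6\vartheta v_S(x)\le\sigma_t(x)$ throughout the epoch.

*Counting.* The factor $e^{-|x|^2/2}$ cancels in ψ. So $\psi_j=P_j/\sqrt Q$ for polynomials $P_j$ and $Q>0$ of degrees at most $D$ and $2D$. The sign of $\psi_j-y$ is determined by the signs of $P_j$ and $P_j^2-y^2Q$, which are $O(M^2R)$ polynomials in total.

Any $s$ polynomials of degree at most $2D$ on $\mathbb R^d$ realize at most $(C_dsD)^d$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993). Therefore

$$T\le L\,(2R/\vartheta+1)\,(CM^2RD)^d.$$

Since $\gamma_n=O(\log^{d+1}n)$, this gives the stated bound on $\log T$. □

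*Proof (Theorem 1).* (a) Let $a$ be large and $t=\lceil e^{a^2/2}\rceil$. If all labels are positive, then $y=\mu_t(x)$ solves $y=t\sigma_g^2q(y)$, as in Lemma 2 of Schreiter et al. (2015). Since $y/q(y)$ is increasing and asymptotic to $\sqrt{2\pi}\,ye^{y^2/2}$, we have $a/2\le y\le a$. Moreover,

$$\sigma_t(x)^{-2}=\sigma_g^{-2}+tw(y)\ge tyq(y)=y^2/\sigma_g^2.$$

The event $g(x)\ge2a$ has probability at least $e^{-Ca^2}$. Given it, all labels are positive with probability at least $1/2$, and then $(g(x)-y)/\sigma_t(x)\ge a^2/(2\sigma_g)$. Take $a^2=c\log(1/\delta)$ with $c$ small.

(b) Let $a$ be large and let $J$ be the least integer with $J!\ge2^Ja^2$, so that $J=O(\log a/\log\log a)$. Put $z_j=j/(4J)$ for $1\le j\le J$, and

$$u_0=\frac aJ\sum_jk(z_j,\cdot),\qquad N_j=\Big\lceil\frac{a}{J\,q(u_0(z_j))}\Big\rceil.$$

Then $0.6a\le u_0\le a$ on $[0,1]$. The initial design contains $N_j$ copies of $z_j$, so $m_0\le J+a/q(a)\le e^{a^2}$.

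Firstly, we show that all inputs are feasible when all initial labels are positive. In that case $\|\nabla F(u_0)\|\le Jq(0.6a)\le1/a$. Since $F$ is 1-strongly convex, $\|\mu_{m_0}-u_0\|_\infty\le1/a$, and so $\mu_{m_0}\ge a/2$. By (7) with $b=a+2$, and $w(s)\ge sq(s)$,

$$N_j\,w(\mu_{m_0}(z_j))\ge e^{-2}N_j\,w(u_0(z_j))\ge a^2/(13J).$$

Hence any $v$ with $\|v\|_{m_0}\le1$ has $|v(z_j)|\le\sqrt{13J}/a$. By the reproducing property, also $|v^{(J)}|\le\sqrt{(2J-1)!!}\le\sqrt{2^JJ!}$. On $[0,1]$, the absolute values of the Lagrange basis polynomials of the nodes $z_j$ sum to at most $(8J)^{J-1}/(J-1)!\le(8e)^J$. Interpolation with remainder and (2) give

$$\sigma_{m_0}(x)\le(8e)^J\sqrt{13J}/a+\sqrt{2^J/J!}=a^{-1+o(1)}.$$

Thus $\mu_{m_0}/\sigma_{m_0}\ge a^{2-o(1)}$ everywhere. We can therefore choose $a^2=\nu^{1+o(1)}$ so that every input satisfies (3).

Next, we locate the query. Let $l$ be the length-scale of the regression GP. Its variance reduction at $x$ lies between two positive multiples of $\exp(-\min_j|x-z_j|^2/l^2)$, with factors independent of $l$ and $x$. The distance to the nearest node is at most $1/4$ on $[0,1/2]$ and equals $3/4$ at $x=1$. So for small $l$, every maximizer of the variance lies in $(1/2,1]$.

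Finally, let $u_1(x)=16e^{1/2}(3/8-x)e^{-x^2/2}$, which belongs to $\mathcal H$. It is at least 2 on $[0,1/4]$ and at most $-2$ on $[1/2,1]$. By (6), the event $\|g-au_1\|_\infty\le1$ has probability at least $e^{-Ca^2}$. On it, the initial points are safe and all of $[1/2,1]$ is unsafe. All initial labels are then positive with probability at least

$$1-e^{a^2}e^{-(2a-1)^2/2}\ge1/2.$$

So with probability at least $\frac12e^{-Ca^2}=\exp(-\nu^{1+o(1)})$, the initialization is safe and positive and the first query fails. Conditioning on the initialization can only increase this probability. □
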